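# Optimal Training Time for Indirect-Communication Federated Learning with Spatially Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In indirect-communication federated learning (FL), mobile transporters such as UAVs carry models between a server and clients that have no network connection. Nearby clients usually hold similar data. Existing bounds for this setting ignore that, so they cannot say which clients should be visited or how often. We determine the optimal time to reach an $\epsilon$-stationary point of a non-convex loss, up to logarithmic factors, for every fleet and every pattern of pairwise data similarity. Let $e(\tau)$ be the worst-case kriging error of the population mean, given the clients that the fleet can serve in time $\tau$. Let $\delta_*$ be the average dissimilarity of the most typical client. Per unit of initial loss gap, the optimal time is $\epsilon^{-2}\sup_\tau \tau\min\{e(\tau),\delta_*\}$. The lower bound holds for randomized algorithms with adaptive, asynchronous routes and any amount of local training. Without local training, this equivalence between learning and kriging extends to every convex model of heterogeneity and to stochastic gradients. We derive explicit rates for fixed routes, for planar sensor fields and for ordinary client sampling.

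## I. Introduction

FL trains a shared model on data that stay with their owners. In remote sensing systems, those owners may be unable to reach the server. Bian, Shen and Xu [1], [2] proposed FedEx for this situation, in which UAVs fly fixed tours, deliver the global model and collect local updates. They bounded its convergence through the round trip times (RTTs) of the tours, and planned routes by minimizing these bounds.

Their experiments raise a question that the bounds do not answer. With i.i.d. data, asynchronous FedEx is faster than synchronous FedEx. When the data depend on location, the order reverses. Thus the value of a route depends on the data along it as well as on its length. A distant client matters little if a nearby client resembles it, and a short tour helps little if it misrepresents the population. What is the least training time for a given fleet and a given geography of data?

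We show that the answer is set by a classical problem of geostatistics: estimating the average of a correlated field from the sites that can be visited within a time budget. The best linear estimator is known as kriging. This problem involves no optimization and no iterations, yet it determines the training time. Our contributions are the following.

- We characterize the optimal training time, up to logarithmic factors, for arbitrary speeds, hovering times, energy budgets and pairwise dissimilarities (Theorem 3). An algorithm, FedKrig, attains it.
- We prove a general reduction that turns any field whose mean is hard to estimate into a hard learning problem, losing only an absolute constant (Theorem 2).
- For algorithms without local training, we extend the characterization to every convex similarity model and every noise level (Theorems 3 and 4).
- We obtain a data-aware objective for fixed routes, a $k$-median formula for client sampling, and constant-factor rates for planar fields (Section VI).

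Section II reviews earlier work and Section III sets up the problem. Section IV presents FedKrig, Section V states the bounds, and Section VI applies them to route planning. Section VII concludes. Longer proofs are in the appendices.

## II. Related Work

**FL with Transporters and Delays.** The FedEx bounds [1], [2] are upper bounds for particular algorithms on fixed routes. Optimal times for networks with fixed link delays appear in [3], and optimization along a Markov chain is studied in [4]. These results do not use which clients resemble which.

**Similarity and Client Sampling.** Communication complexity under a single similarity constant is studied in [5], [6]. For a sum of $N$ smooth non-convex functions, SPIDER needs $O(N+\sqrt N\epsilon^{-2})$ gradients [7]. Peng, Tang and Jia [8] recently matched this for individually smooth functions, by a method they call dense weak hiding. Theirs is the closest earlier lower bound, and its leading term corresponds to uniform dissimilarities and uniform costs in ours. Cluster structure is exploited algorithmically in [9]–[11]. To our knowledge, no published result gives matching bounds for an arbitrary dissimilarity matrix, even without travel.

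**Integration and Path Planning.** Bounding randomized integration error by a Bayesian error goes back to Bakhvalov; see [12]. The Voronoi test functions in Corollary 2 come from [13]. Choosing routes to learn a Gaussian field is known as informative path planning [14].

**Techniques.** FedKrig combines nested variance reduction [15], a corrected local loss [16] and normalized steps [17]. Our lower bound uses the chains, random rotations and soft projection of [18], and places noise on the last active link as in [19]. The new steps are Lemma 2 and a chain that is linear in the field values. Together they allow an arbitrary covariance to be built into the chain.

## III. Problem Formulation

A server and clients $\mathcal N=\{1,\dots,N\}$, $N\ge2$, minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$. Throughout, $c$ and $C$ denote positive absolute constants.

**Transporters.** There are $K$ transporters. A *sortie* of transporter $k$ on a route $R\subseteq\mathcal N$ leaves the server, visits $R$, and returns after time $\Delta_k(R)\in(0,\infty]$. These RTTs are arbitrary, provided that every client lies on some route of finite RTT. In [1], $\Delta_k(R)$ is the hovering time $|R|T_{\rm trans}$ plus the tour length divided by the speed. Routes that exceed an energy budget get RTT $\infty$.

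A set of clients is *$\tau$-servable* if it is covered by sorties that take each transporter total time at most $\tau$. Let $\tau_{\min}$ be the smallest RTT, and let $\tau_{\rm all}$ be the least $\tau$ for which $\mathcal N$ is $\tau$-servable. Put
$$J=1+\lceil\log_2(\tau_{\rm all}/\tau_{\min})\rceil .$$

**Algorithms.** The server may dispatch an idle transporter at any time, on any route and with any message, as a randomized function of the replies received so far. Each client on the route reads the message and evaluates $f_i$ and $\nabla f_i$ at up to $Q$ adaptively chosen points. The same sortie carries the results back. As in FedEx, replies are not passed between clients in flight.

Computation takes no time and messages have unlimited size. The algorithm may choose any $Q$ that does not depend on $d$. The model includes FedEx, whose local steps can be performed when the model is delivered. An algorithm uses *no local training* if all evaluation points are listed in the server's message.

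**Assumption 1 (Bounded Gap).** $f(0)-\inf f\le F$.

**Assumption 2 (Similarity Model).** A compact convex set $\mathcal G$ of positive semidefinite $N\times N$ matrices is given, and $0\preceq G'\preceq G\in\mathcal G$ implies $G'\in\mathcal G$. For all $x,y$, the Gram matrix of the vectors $\nabla f_i(x)-\nabla f_i(y)$, $i\in\mathcal N$, lies in $\|x-y\|^2\mathcal G$.

The main example is the **pairwise model**. Each $f_i$ is $L$-smooth and each $f_i-f_j$ is $\delta_{ij}$-smooth, where $\delta$ is a pseudometric with $\delta_{ij}\le L$. (Doubling $L$ makes the last condition harmless.) Here $\mathcal G$ consists of the Gram matrices of vectors with $\|g_i\|\le L$ and $\|g_i-g_j\|\le\delta_{ij}$. For example, if clients mix the same smooth per-label losses in location-dependent proportions, $\delta_{ij}$ can be taken proportional to the $\ell_1$ distance between the proportions. We write
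$$\delta_*=\min_i\frac1N\sum_j\delta_{ij},\qquad \delta(i,S)=\min_{j\in S}\delta_{ij},\qquad \delta(i,\emptyset)=L .$$
Assumption 2 also covers mean-squared smoothness, smoothness over a graph of clients, and low-rank heterogeneity.

Let $T^*$ be the infimum of the times $T$ for which some algorithm outputs, by time $T$, a point with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, in every dimension and for all losses satisfying both assumptions. Let $T_0^*\ge T^*$ be the same quantity without local training.

## IV. FedKrig: FL via Nested Kriging

### A. Kriging Error

Let $a=(1/N,\dots,1/N)$. For a set $\mathcal W\subseteq\mathbb R^N$ of weight vectors containing $0$, define
$$e(\mathcal W)^2=\max_{G\in\mathcal G}\ \inf_{w\in\mathcal W}\ (w-a)^\top G(w-a).$$
The maximum exists by upper semicontinuity. If vectors $g_i$ have Gram matrix $G$ and mean $\bar g$, the quadratic form equals $\|\sum_iw_ig_i-\bar g\|^2$.

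Let $\mathcal W(\tau)$ consist of the vectors with $\tau$-servable support, and let $\mathcal W_1$ consist of those with at most one nonzero entry. Put
$$e(\tau)=e(\mathcal W(\tau)),\qquad e_1=e(\mathcal W_1).$$
For a Gaussian field with the least favorable covariance in $\mathcal G$, $e(\tau)^2$ is the conditional variance of its average after the best survey of duration $\tau$. Note that $f$ is $e(0)$-smooth and that $e(\tau_{\rm all})=0$.

**Lemma 1.** For each $\eta>e(\mathcal W)$ there is a random $w\in\mathcal W$, taking finitely many values, with $\mathbb E(w-a)^\top G(w-a)\le\eta^2$ for all $G\in\mathcal G$.

*Proof.* The open sets $\{G:(w-a)^\top G(w-a)<\eta^2\}$, $w\in\mathcal W$, cover $\mathcal G$. Take a finite subcover. Apply the minimax theorem to the bilinear game between $G$ and distributions on the chosen vectors. ∎

### B. The Algorithm

FedKrig has $\ell$ levels and the following parameters.

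- Survey times $\tau_1\le\dots\le\tau_\ell$, with $\tau_\ell\ge\tau_{\rm all}$.
- Errors $\eta_0\ge\dots\ge\eta_{\ell-1}>0$, with $\eta_j>e(\tau_j)$ for $j\ge1$.
- A proxy $\hat f$ such that $f-\hat f$ is $\eta_0$-smooth. It is either zero or the loss of a $\tau_1$-servable *host* client.

Set
$$\Sigma=\sum_{j=1}^{\ell}\sqrt{\tau_j\eta_{j-1}},\qquad \lambda_j=\frac{\epsilon}{4\Sigma}\sqrt{\frac{\tau_j}{\eta_{j-1}}}.$$
Let $m_j$ be the largest power of two not exceeding $\lambda_j/\lambda_1$. Then $m_1=1$ and $m_j$ divides $m_{j+1}$. Let $t_j$ be the largest multiple of $m_j$ not exceeding $t$. Starting from $x^0=0$, round $t$ has two steps.

1. **Survey.** For each $j<\ell$ such that $m_j$ divides $t$, draw a fresh $w\in\mathcal W(\tau_j)$ from Lemma 1 with error $\eta_j$, and collect
$$\mu_j=\sum_iw_i\big(\nabla f_i(x^t)-\nabla f_i(x^{t_{j+1}})\big).$$
If $m_\ell$ divides $t$, collect $\mu_\ell=\nabla f(x^t)$. The other $\mu_j$ keep their values. Put $v^t=\sum_j\mu_j$.

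2. **Training.** Let $n=1+\lfloor2e(0)\lambda_1/\epsilon\rfloor$. Starting from $y=x^t$, take $n$ steps of length $\lambda_1/n$ against the direction $v^t+\nabla\hat f(y)-\nabla\hat f(x^t)$, staying in place if it is zero. The result is $x^{t+1}$. The host does this in one visit; if $\hat f=0$, the server does it.

After $\lceil4F/(\epsilon\lambda_1)\rceil$ rounds, FedKrig outputs the starting point of a uniformly random step.

## V. Convergence Analysis

### A. Upper Bound

**Theorem 1.** FedKrig achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ within time
$$64\,\Sigma^2F/\epsilon^2+2\sum_j\tau_j .$$

*Proof.* See Appendix A. ∎

By continuity, the resulting bound on $T^*$ also holds when $\eta_j=e(\tau_j)$ or $\eta_j=0$. If $\hat f=0$, it is a bound on $T_0^*$.

### B. Lower Bound

The least favorable field may have a large mean of which only a small part is hard to estimate. Such a field does not hide the direction of its mean, so it cannot stop a learner. The next lemma removes this obstacle.

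**Lemma 2.** Let $e=e(\mathcal W)>0$ and $\gamma=e/8$. There are $g_1,\dots,g_N\in\mathbb R^N$, with Gram matrix in $\mathcal G$ and mean $\gamma u$ for a unit vector $u$, such that
$$w\in\mathcal W,\quad \Big\langle\sum_iw_ig_i,u\Big\rangle=\gamma\quad\Longrightarrow\quad\Big\|\sum_iw_ig_i\Big\|\ge8\gamma .$$
In particular, if $\mathcal W$ contains all vectors supported on $S$, the projection of $u$ onto $\operatorname{span}\{g_i:i\in S\}$ has norm at most $1/8$.

*Proof.* Take vectors $z_i\in\mathbb R^N$ whose Gram matrix attains $e(\mathcal W)$. Write their mean as $\beta u$ with $\|u\|=1$. Since $0\in\mathcal W$, we have $\beta\ge e$. Obtain $g_i$ from $z_i$ by multiplying its $u$-component by $\gamma/\beta$. This map is a linear contraction, so the Gram matrix stays in $\mathcal G$.

If $\langle\sum w_ig_i,u\rangle=\gamma$, then $\sum w_iz_i-\beta u$ is orthogonal to $u$. It therefore equals the component of $\sum w_ig_i$ orthogonal to $u$, and its norm is at least $e$. The last claim follows by rescaling $w$. ∎

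**Theorem 2.** For every fleet, every $\mathcal G$ and every $\tau>0$,
$$T_0^*\ge\tau\left\lfloor \frac{c\,e(\tau)F}{\epsilon^2}\right\rfloor,\qquad T^*\ge\tau\left\lfloor \frac{c\min\{e(\tau),e_1\}F}{\epsilon^2}\right\rfloor .$$

*Proof.* See Appendix B. ∎

### C. Optimal Training Time

Define
$$\Gamma=\sup_{\tau>0}\tau\,e(\tau),\qquad\Gamma(\theta)=\sup_{\tau>0}\tau\min\{e(\tau),\theta\}.$$
In the pairwise model, let $D$ be the least distortion with which $\delta$ embeds in Euclidean space. Always $D=O(\log N)$ [20]. If $\delta$ is proportional to a power $\alpha\in(0,1]$ of Euclidean distance, then $D=1$ [21].

**Theorem 3.** The following hold for every fleet and all $F,\epsilon>0$.

(a) In every pairwise model,
$$\frac cD\,\Gamma(\delta_*)\frac F{\epsilon^2}-\tau_{\rm all}\ \le\ T^*\ \le\ CJ^2\,\Gamma(\delta_*)\frac F{\epsilon^2}+8\tau_{\rm all}.$$

(b) In every similarity model $\mathcal G$,
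$$c\,\Gamma\frac F{\epsilon^2}-\tau_{\rm all}\ \le\ T_0^*\ \le\ CJ^2\,\Gamma\frac F{\epsilon^2}+8\tau_{\rm all}.$$
The lower bound holds for $T^*$ with $\Gamma$ replaced by $\Gamma(e_1)\ge\Gamma e_1/e(0)$.

*Proof.* See Appendix C. ∎

**Remark 1.** In the pairwise model, up to these logarithmic factors, the whole benefit of local training is to cap the kriging error at $\delta_*$. In any model where no single client represents the population, meaning $e_1\ge c\,e(0)$, part (b) also characterizes $T^*$.

**Remark 2.** The factor $J^2$ comes from bounding $\Sigma$ by $J$ times its largest term. It disappears when the terms decay geometrically away from their peaks, as in Corollary 3.

### D. Stochastic Gradients

Now suppose that each evaluation returns only a fresh unbiased estimate of $\nabla f_i$, with variance at most $\sigma^2$. Each transporter has a finite list of sorties, each with a duration and a finite quota of evaluations per client. A FedEx transporter with RTT $\Delta_k$ is represented by two staggered transporters whose sorties last $2\Delta_k$ and have quota $\Delta_k$.

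Let $\mathcal W_\nu(\tau)$ consist of the $w$ such that $\sum_iw_i^2/n_i\le\nu^{-2}$, where the $n_i$ are the total quotas of some collection of sorties fitting in time $\tau$, and $0/0=0$. Take $\nu=\sigma/\epsilon$. Redefine $e(\tau)=e(\mathcal W_\nu(\tau))$, let $\tau_{\rm all}$ be the least $\tau$ with $a\in\mathcal W_\nu(\tau)$, and define $J$, $\Gamma$ and $\Gamma(\theta)$ accordingly. The worst case in $T^*$ and $T_0^*$ now also ranges over the noise.

**Theorem 4.** For every fleet, every $\mathcal G$ and every $\sigma>0$,
$$c\,\Gamma\frac F{\epsilon^2}-\tau_{\rm all}\ \le\ T_0^*\ \le\ CJ^4\,\Gamma\frac F{\epsilon^2}+CJ^2\tau_{\rm all}.$$
The lower bound holds for $T^*$ with $\Gamma(e_1)$ in place of $\Gamma$.

*Proof.* See Appendix D. ∎

## VI. Client Assignment and Route Planning

This section uses exact gradients and the pairwise model. Each statement holds for all sufficiently small $\epsilon$. The proofs are in Appendix E.

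### A. Fixed Routes

**Corollary 1.** Suppose transporter $k$ may fly only the route $R_k$, where the routes partition $\mathcal N$ and have RTTs $\Delta_1\le\dots\le\Delta_K$. Then Theorem 3(a) holds with
$$\Gamma(\delta_*)=\max_k\ \Delta_k\min\Big\{\delta_*,\ \frac1N\sum_i\delta(i,R_1\cup\dots\cup R_{k-1})\Big\}.$$

This is the objective that a planner of fixed routes should minimize. Each RTT is weighted by how poorly the faster routes represent the population.

Synchronization makes every RTT equal to $\Delta_K$, which gives $\Delta_K\delta_*$. If the fastest route contains a close enough match for every client, asynchrony lowers this to $\Delta_1\delta_*$. If the slowest route holds a constant fraction of the clients at dissimilarity $\Omega(\delta_*)$ from all other routes, asynchrony lowers it by at most a constant factor. These statements concern the best algorithm on the routes. They are consistent with the finding in [1] that asynchrony loses its advantage on location-dependent data.

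### B. Client Sampling

Let $q_b=\min_{|S|=b}\frac1N\sum_i\delta(i,S)$ be the $b$-median cost of the data, and assume $q_1>0$.

**Corollary 2.** Suppose one transporter serves one client per sortie in unit time, so that $T^*$ counts client contacts. Then
$$c\max_{b\le N}\sqrt b\,q_b\ \le\ \frac{\epsilon^2T^*}{F}\ \le\ C\Big(\sum_{b=1,2,4,\dots\le N}(\sqrt b\,q_b)^{1/2}\Big)^2.$$

The two sides differ by $O(\log^2N)$ for every dissimilarity matrix. For uniform dissimilarity $\delta$, both are $\Theta(\delta\sqrt N)$, in agreement with [7], [8].

### C. Planar Fields

Place $N=n^2$ clients at the cell centers of an $n\times n$ grid on a square of side $W$ that contains the server. Let $\delta_{ij}=H(d_{ij}/W)^\alpha$, where $d_{ij}$ is physical distance, $0<\alpha<1$ and $L\ge2H$. The $K$ transporters have speed $V$, hover for $T_{\rm trans}$ at each client, and may fly any route.

**Corollary 3.** With constants depending only on $\alpha$,
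$$T^*=\Theta\left(\frac{HF}{\epsilon^2}\Big[\frac WV+T_{\rm trans}+\frac{T_{\rm trans}N^{(1-\alpha)/2}}{K}\Big]\right).$$
If $K\le N/4$, every algorithm on every plan of fixed routes needs time
$$\Omega\left(\frac{HF}{\epsilon^2K}\Big[\frac WVN^{(1-\alpha)/2}+T_{\rm trans}N^{1-\alpha/2}\Big]\right).$$

Thus the optimal flying cost does not grow with $N$, even for a single UAV. Fixed routes lose a polynomial factor however carefully they are planned.

## VII. Conclusion

The time needed to train a model through mobile transporters is determined, up to logarithmic factors, by how well the fleet can estimate one average. Three questions remain. We have not determined the exact logarithmic factors. With local training, our bounds can differ further for non-pairwise models, or noisy gradients, when a single client represents the population well. Finally, Lemma 1 is an existence statement. The sampling rules behind Section VI are explicit, but we do not claim a polynomial-time planner for every $\mathcal G$.

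## Appendix A: Proof of Theorem 1

In round $t$, the term $\mu_j$ with $j<\ell$ estimates $\nabla f(x^{t_j})-\nabla f(x^{t_{j+1}})$. Its weights were drawn after both points were fixed. Each round moves the model by at most $\lambda_1$, so these points are at most $m_{j+1}\lambda_1\le\lambda_{j+1}$ apart. By Lemma 1, the expected error of $\mu_j$ is at most $\eta_j\lambda_{j+1}$. The estimated differences, together with $\mu_\ell$, sum to $\nabla f(x^t)$.

Within distance $\lambda_1$ of $x^t$, the training direction differs from $\nabla f(y)$ by at most
$$\xi_t=\|v^t-\nabla f(x^t)\|+\eta_0\lambda_1,\qquad \mathbb E\,\xi_t\le\sum_{j=1}^\ell\eta_{j-1}\lambda_j=\epsilon/4 .$$
If $p\ne0$ and $\|p-\nabla f(y)\|\le\xi_t$, then
$$\langle\nabla f(y),p/\|p\|\rangle\ge\|p\|-\xi_t\ge\|\nabla f(y)\|-2\xi_t.$$
The step length $s=\lambda_1/n$ satisfies $e(0)s\le\epsilon/2$. By smoothness, each step from $y$ to $y'$ gives
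$$f(y')\le f(y)-s\big(\|\nabla f(y)\|-2\xi_t-\epsilon/4\big).$$
This also holds when $p=0$. The number of steps times $s$ is at least $4F/\epsilon$. Summing and taking expectations yields
$$\mathbb E\|\nabla f(\hat x)\|\le\epsilon/4+2\max_t\mathbb E\,\xi_t+\epsilon/4\le\epsilon. \tag{1}$$

Since $m_j\lambda_1>\lambda_j/2$, level $j$ runs at most $8F/(\epsilon\lambda_j)+1$ times. The surveys therefore take time at most $32\Sigma^2F/\epsilon^2+\sum_j\tau_j$. The visits to the host fit within the time charged to level 1, so they at most double this. ∎

## Appendix B: Proof of Theorem 2

For $T_0^*$, take $\mathcal W=\mathcal W(\tau)$. For $T^*$, take $\mathcal W=\mathcal W(\tau)\cup\mathcal W_1$. In the second case, averaging the two least favorable matrices shows that $e(\mathcal W)\ge\min\{e(\tau),e_1\}/\sqrt2$. We may assume $e(\mathcal W)>0$. Let $g_i,u,\gamma$ be given by Lemma 2.

**Step 1: The chain.** Write $x=(x_1,\dots,x_M)$ with $x_r\in\mathbb R^n$. Let $U_1,\dots,U_M:\mathbb R^N\to\mathbb R^n$ be independent, uniformly random linear isometries. Put
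$$u_r=U_ru,\qquad\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad s_r=\langle u_r,\rho(x_r)\rangle,\qquad s_0=1 .$$
Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $g\in\mathbb R^N$, define
$$\Phi_g(x)=\frac{\langle g,u\rangle}{16}\|x\|^2-\sum_{r=1}^M\psi(s_{r-1})\big(\langle g,u\rangle+\langle U_rg,\rho(x_r)\rangle\big).$$
We call the $r$th summand *link $r$*.

The maps $\rho$ and $\psi$, and their first two derivatives, are bounded independently of dimension. Each link involves at most two consecutive blocks, so links of equal parity involve disjoint blocks. Hence there is an absolute constant $C_0$ such that $\nabla\Phi_g$ is $C_0\|g\|$-Lipschitz and each link has gradient norm at most $C_0\|g\|$. Set
$$f_i(x)=\frac{\lambda^2}{C_0}\Phi_{g_i}(x/\lambda),\qquad \lambda=\frac{64C_0\epsilon}\gamma,\qquad M=\Big\lfloor\frac{\gamma F}{8192\,C_0\epsilon^2}\Big\rfloor.$$
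If $M<2$, the theorem is trivial for small enough $c$.

Since $\Phi_g$ is linear in $g$, we have $\nabla f_i(x)-\nabla f_i(y)=Ag_i$ for a linear map $A$ that does not depend on $i$ and has $\|A\|\le\|x-y\|$. This proves Assumption 2. Linearity also gives $f(x)=(\gamma\lambda^2/C_0)\Phi_u(x/\lambda)$. Because $\Phi_u(0)\le0$ and $\Phi_u\ge-2M$, Assumption 1 holds.

**Step 2: If $s_M<1/2$, then $\|\nabla\Phi_u\|\ge1/32$.** Let $r$ be the first index with $s:=s_r<1/2$. Write $\rho=\rho(x_r)$ and $b=\sqrt{1+\|x_r\|^2}$, so that $s^2\le\|\rho\|^2=1-b^{-2}$. Block $r$ of the gradient is
$$z=\frac b8\rho-\frac\kappa b(u_r-s\rho),\qquad \kappa=1+\psi'(s)(1+s_{r+1})\ge1,$$
with $\kappa=1$ if $r=M$. Therefore
$$\langle z,\rho-u_r\rangle=\frac b8\big(\|\rho\|^2-s\big)+\frac\kappa b\Big(1-s^2-\frac s{b^2}\Big).$$
The last bracket is at least $1/4$ when $s\ge0$, and at least $b^{-2}$ when $s<0$.

If $b\ge2$, the first term is at least $1/16$ and the second is positive. If $b<2$, the first term is at least $-1/16$, because $s^2-s\ge-1/4$, and the second is at least $1/8$. Since $\|\rho-u_r\|\le2$, the claim follows.

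From now on, the $s_r$ of a point $x$ are evaluated at $x/\lambda$. We have shown that $s_M<1/2$ implies $\|\nabla f(x)\|\ge2\epsilon$.

**Step 3: A censored run.** Let $f_i^{[m]}$ be $f_i$ with all links after the $m$th deleted. It depends on the isometries only through $U_1,\dots,U_{m-1}$ and $U_mg_i$. Call a point *$m$-safe* if $s_r<1/4$ for all $r\ge m$. Near such a point, $f_i^{[m]}=f_i$.

Fix the algorithm's random seed and put $P=\lfloor M/2\rfloor$. For $0\le p<P$, window $p$ is the interval $[p\tau,(p+1)\tau)$. A sortie departing in window $p$ is *short* if it returns in that window, and *long* otherwise. In the censored run, evaluations on such a sortie are answered by $f_i^{[2p+1]}$ if it is short, and by $f_i^{[2p+2]}$ if it is long.

All replies from sorties that departed before window $p$ are functions of $U_1,\dots,U_{2p}$. This has three consequences.

- The short sorties of window $p$ visit a $\tau$-servable set $S$. Their evaluation points, and all messages sent in the window, are functions of $U_1,\dots,U_{2p}$ and $(U_{2p+1}g_i)_{i\in S}$.
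- The points evaluated at client $i$ on long sorties of window $p$ are functions of $U_1,\dots,U_{2p+1}$ and $U_{2p+2}g_i$. Without local training, they do not depend on $U_{2p+2}$.
- An output produced before time $P\tau$ is a function of $U_1,\dots,U_{2P-1}$.

The set $S$ is random. To handle this, for each *fixed* $\tau$-servable $S$, simulate window $p$ and stop if a short sortie is sent to a client outside $S$. The points of this simulation depend only on the data listed for $S$. For the realized $S$, they are the points of the censored run.

Thus every point answered by $f_i^{[m]}$ belongs to a finite list of candidates for index $m$. Each candidate is a function of $U_1,\dots,U_{m-1}$ and the restriction of $U_m$ to a fixed subspace $E$. By Lemma 2, the projection of $u$ onto $E$ has norm at most $1/8$. The output is such a candidate with $m=M$ and $E=\{0\}$. The number of candidates does not depend on $n$, because $Q$ does not and every sortie lasts at least $\tau_{\min}$.

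**Step 4: All candidates are safe.** Condition on the data that determine a candidate. Then $u_m$ is a known vector of norm at most $1/8$, plus a vector uniform on a sphere of radius at most 1 in a subspace of dimension at least $n-N$. For $r>m$, the vector $u_r$ is uniform on the unit sphere. The standard bound on spherical caps gives
$$\Pr[s_r\ge1/4]\le \exp(-(n-N)/128)\qquad(r\ge m).$$
For large $n$, a union bound shows that all candidates are safe with probability at least $0.9$.

On this event, every censored answer is the true answer. By induction over the sorties, the true run equals the censored run. By Step 2, an output before time $P\tau$ then has gradient norm at least $2\epsilon$. Averaging over the seed, some choice of isometries gives $\mathbb E\|\nabla f(\hat x)\|\ge1.8\epsilon$. The required time is therefore at least $P\tau=\tau\lfloor c\gamma F/\epsilon^2\rfloor$. ∎

## Appendix C: Proof of Theorem 3

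Since $e(\tau)=0$ for $\tau\ge\tau_{\rm all}$, removing the floors in Theorem 2 costs at most $\tau_{\rm all}$. This gives the lower bounds in (b). The comparison of $\Gamma(e_1)$ with $\Gamma$ follows from $e(\tau)\le e(0)$ and $e_1\le e(0)$.

**Upper bound in (b).** Take $\hat f=0$, $\ell=J$, $\tau_j=2^{j-1}\tau_{\min}$, $\eta_0=e(0)$ and $\eta_j=e(\tau_j)$. Since $e(\tau)=e(0)$ for $\tau<\tau_{\min}$, every product $\tau_j\eta_{j-1}$ is at most $2\Gamma$. Also $\sum_j\tau_j\le4\tau_{\rm all}$. Apply Theorem 1.

**Upper bound in (a).** Let $i_*$ attain $\delta_*$. Among the clients with $\delta_{ii_*}\le2\delta_*$, choose as host one that can be served fastest, and call that time $\tau_1$. Its average dissimilarity is at most $3\delta_*$. So we may take $\eta_0=3\delta_*$, and $e(\tau_1)\le3\delta_*$.

The scalar field $g_i=\frac12(2\delta_*-\delta_{ii_*})_+$ belongs to the model and has mean at least $\delta_*/2$. It vanishes on every set servable in time less than $\tau_1$. Hence $\Gamma(\delta_*)\ge\tau_1\delta_*/2$.

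Take $\tau_j=2^{j-1}\tau_1$, stopping at the first value that is at least $\tau_{\rm all}$, and take $\eta_j=e(\tau_j)$. There are at most $J$ levels, and every $\tau_j\eta_{j-1}$ is at most $6\Gamma(\delta_*)$. Apply Theorem 1.

**Lower bound in (a).** By (b), it suffices to show $e_1\ge\delta_*/(7D)$. Choose vectors $z_i$ with mean zero and $\delta_{ij}/D\le\|z_i-z_j\|\le\delta_{ij}$. Then $\|z_i\|\le L$, and the triangle inequality gives $m:=\frac1N\sum_i\|z_i\|\ge\delta_*/(2D)$. The field
$$g_i=\tfrac12\big(m,\ z_i,\ \|z_i\|-m\big)$$
belongs to the model and has mean $\bar g=\frac12(m,0,0)$. Each $g_i-\bar g$ is orthogonal to $\bar g$ and has norm at least $\|\bar g\|/\sqrt2$. So $\bar g$ is at distance at least $\|\bar g\|/\sqrt3\ge\delta_*/(7D)$ from the span of any single $g_i$. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Use the parameters of Theorem 3(b), with weights from $\mathcal W_\nu(\tau_j)$ and target accuracy $\epsilon/2$. Fly each survey $B=32J^2$ times for each of its evaluation points, and average the samples. The noise in each $\mu_j$ has root mean square at most $\epsilon\sqrt{2/B}=\epsilon/(4J)$. This adds at most $\epsilon/4$ to $\mathbb E\xi_t$, and so at most $\epsilon/2$ to (1). The time grows by a factor of at most $2B$.

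**Lower bound.** Put $\nu'=\nu/(512C_0)$ and $\tau'=\tau/\lceil(512C_0)^2\rceil$. Repeating sorties shows that $\mathcal W_{\nu'}(\tau')\subseteq\mathcal W_\nu(\tau)$. Follow Appendix B with windows of length $\tau'$ and with $\mathcal W_{\nu'}(\tau')$ in place of $\mathcal W(\tau)$.

Enlarge the domain of the isometries by $N'$ coordinates. For each evaluation, draw a random signed basis vector $\zeta$ in the new coordinates, scaled to length $\sigma/\lambda=8\gamma\nu'$. Return the gradient of $f_i$ with $g_i$ replaced by $g_i+\zeta$ in one link only, namely the last link $r$ with $s_{r-1}>1/4$. By linearity and the gradient bound for a link, this estimate is unbiased and has variance at most $\sigma^2$.

The censored oracle applies the same rule to $f_i^{[m]}$. It agrees with the true oracle at $m$-safe points. It depends on $U_m$ only through $U_m(g_i+\zeta)$, because link $m$ either carries the noise or has zero gradient.

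Draw the noise for all of the finitely many possible evaluations in advance. For large $N'$, these vectors are mutually orthogonal with probability at least $0.99$. Fix such a draw. In Step 3, replace sets of clients by sets of evaluations, where an evaluation $h$ at client $i(h)$ has the vector $g_{i(h)}+\zeta_h$. It remains to check the projection bound.

Consider evaluations that fit in time $\tau'$, with total quotas $n_i$, and a combination $z=\sum_h\omega_h(g_{i(h)}+\zeta_h)$ with $\langle z,u\rangle=\gamma$. Put $w_i=\sum_{h:i(h)=i}\omega_h$. By orthogonality and the Cauchy–Schwarz inequality,
$$\|z\|^2\ge\Big\|\sum_iw_ig_i\Big\|^2+(8\gamma\nu')^2\sum_i\frac{w_i^2}{n_i}.$$
If $w\in\mathcal W_{\nu'}(\tau')$, the first term is at least $(8\gamma)^2$ by Lemma 2. Otherwise the second term is. So the projection of $u$ onto the span of these vectors has norm at most $1/8$.

For long sorties with local training, use the span of $g_i$ and all new coordinates. The bound follows from $\mathcal W_1\subseteq\mathcal W$, since the new coordinates are orthogonal to $u$ and $g_i$. Step 4 now gives failure with probability at least $0.89$, and the lower bounds follow as in Appendix C. ∎

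## Appendix E: Proofs of the Corollaries

**Corollary 1.** Let $S$ be the union of the routes with RTT at most $\tau$. Moving each client's weight $1/N$ to its most similar client in $S$ gives $e(\tau)\le\frac1N\sum_i\delta(i,S)$; if $S$ is empty, use $w=0$. The scalar field $g_i=\delta(i,S)$ belongs to the model and vanishes on $S$, so equality holds. The supremum over $\tau$ is approached as $\tau$ increases to one of the $\Delta_k$. ∎

**Corollary 2.** *Upper bound.* Let $\pi$ map each client to its nearest center in an optimal $b$-median set. Then
$$\bar g=\frac1N\sum_ig_{\pi(i)}+\mathbb E\left[q_b\frac{g_I-g_{\pi(I)}}{\delta_{I\pi(I)}}\right],\qquad \Pr[I=i]=\frac{\delta_{i\pi(i)}}{Nq_b},$$
where the second term is omitted if $q_b=0$. The random vector has norm at most $q_b$. Visiting the centers and $b$ independent copies of $I$ thus uses at most $2b$ clients and has root mean square error at most
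$$q_b/\sqrt b. \tag{2}$$
Apply Theorem 1 with host $i_*$, $\eta_0=q_1$, $\tau_j=2^j$, and $\eta_j=q_b/\sqrt b$ for $b=2^{j-1}$.

*Lower bound.* For $2\le m\le N$, let $S$ be an optimal $m$-median set. For $k\in S$, put
$$\phi_k(i)=\tfrac12\big(\delta(i,S\setminus\{k\})-\delta_{ik}\big)_+ .$$
These functions are 1-Lipschitz and have disjoint supports. Each has mean at least $(q_{m-1}-q_m)/2$, because $2\phi_k(i)=\delta(i,S\setminus\{k\})-\delta(i,S)$.

The field $g_i=(\phi_k(i))_{k\in S}/\sqrt2$ belongs to the model. Any set of at most $m/2$ clients misses at least $m/2$ supports, so
$$e_1\ge e(m/2)\ge\sqrt m\,(q_{m-1}-q_m)/4 .$$
For small $\epsilon$, Theorem 2 gives $q_{m-1}-q_m\le Cm^{-3/2}\epsilon^2T^*/F$. Sum over $m>b$ and use $q_N=0$. ∎

**Corollary 3.** *Upper bound.* Any $m$ points of the square lie on a path of length $O(W\sqrt m)$ [22]. Cutting it into $K$ pieces of nearly equal duration shows that they can be served in time
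$$\theta(m)=C\Big(\frac WV+T_{\rm trans}+\frac{W\sqrt m/V+mT_{\rm trans}}K\Big).$$
Dividing the square into $\lfloor\sqrt b\rfloor^2$ cells gives $q_b\le CHb^{-\alpha/2}$. Use rule (2), the host and errors of Corollary 2, and $\tau_j=\theta(2^j)$. With $b=2^j$,
$$\tau_j\eta_{j-1}\le CH\Big[\Big(\frac WV+T_{\rm trans}\Big)b^{-\alpha/2}+\frac{T_{\rm trans}}Kb^{(1-\alpha)/2}\Big].$$
The square roots are bounded by two geometric series over $b\le2N$. Theorem 1 gives the claim.

*Lower bound.* Here $D=1$. Pair clients in the same row that are $\lceil n/2\rceil$ columns apart. This shows that at least $N/3$ clients are at distance at least $W/4$ from any given point. In particular, $\delta_*\ge H/12$. Three choices of $\tau$ give the three terms.

- At $\tau=W/(4V)$, only clients in the disk $Z$ of radius $W/8$ around the server can be served. The field $H(\operatorname{dist}(i,Z)/W)^\alpha$ gives $e(\tau)\ge H/24$.
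- For $\tau<T_{\rm trans}$, no client can be served, so $e(\tau)=L$.
- At $\tau=NT_{\rm trans}/(2K)$, at most $N/2$ clients can be served. Orthogonal vectors of length $HN^{-\alpha/2}/\sqrt2$ give $e(\tau)\ge HN^{-(1+\alpha)/2}/2$.

*Fixed routes.* Each client on a route, after the first, adds at least $s=T_{\rm trans}+W/(nV)$ to its RTT. At $\tau=sN/(4K)$, the routes of RTT at most $\tau$ therefore contain at most $K+N/4\le N/2$ clients. The proof of Corollary 1 gives $e(\tau)\ge HN^{-\alpha/2}/2$. Apply Theorem 3(a). ∎
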